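\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ntr}{\bar{\operatorname{tr}}\,}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\title{A Short Proof of the Risk Formula for Bias Amplification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training one model on data from two groups can widen the gap between their test risks. Subramonian, Bell, Sagun and Dohmatob quantified this effect with an exact asymptotic formula for ridge regression with random projections. Their derivation applies operator-valued free probability to four linear pencils with up to $21\times 21$ blocks. We give a short, elementary proof of their theorem. We treat the columns of the projection matrix as a third group of samples. A single replacement argument, based on the Sherman--Morrison formula and a discrete Gr\"onwall inequality, then handles the features, the labels and the projection together, and the test risk comes out as one difference quotient. The same proof gives convergence in $L^1$ with a rate, and a one-line formula that remains valid for fixed ground-truth weights and non-commuting covariances.
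\end{abstract}

\section{Introduction}

A model fitted to pooled data may serve one group much better than another, and the disparity can exceed the one between models fitted to each group separately \citep{bell}. \citet{sbsd} study this \emph{bias amplification} in a solvable setting: ridge regression on randomly projected Gaussian features, where two groups differ in size, covariance, labeling rule and noise level. Their main result (Theorem 3.1 there and here) gives the asymptotic test risk on each group in terms of six scalars.

Their proof expands the risk into four families of traces. The families are encoded by linear pencils with $11$, $20$, $21$ and $21$ block rows. Each pencil is symmetrized, operator-valued free probability supplies a matrix fixed-point equation, and the six scalars are identified among its entries. This computation is hard to check by hand, and the convergence itself rests on the general theory. In this paper, we prove the theorem from scratch with one $2\times2$ block matrix and one probabilistic lemma.

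\subsection{Main Contributions}

The proof rests on three observations.
\begin{itemize}
\item \textbf{The projection is a third group.} The minimal training loss is one entry of $(J+\sum_i z_iz_i^\top)^{-1}$. Here $J$ is a fixed skew-symmetric matrix, and there is one independent Gaussian vector $z_i$ for each labeled sample and for each column of the projection.

\item \textbf{One recursion gives the deterministic equivalent.} We exchange the terms $z_iz_i^\top$, one at a time, for multiples of their means. If the multipliers nearly solve the fixed-point equations, the mean squared error obeys a linear recursion that keeps it small (Lemma~\ref{lm:replace}). No separate proof is needed that the resolvent concentrates or that the nonlinear equations are stable.

\item \textbf{One difference quotient gives the whole risk.} Adding $t$ times the test risk to the objective raises its minimum by $t$ times the test risk, up to $O(t^2)$. Three of the six scalars are the multipliers at $t=0$. The equations for the other three say exactly that a linear correction of these multipliers is accurate to $O(t^2)$, so we never have to solve the perturbed equations.
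\end{itemize}
Beyond linear algebra and basic probability, we use only the variance of a Gaussian quadratic form, the tail bound for the norm of a Gaussian matrix, and Brouwer's theorem (to show that the scalars exist). We do not assume the Marchenko--Pastur law or any other deterministic equivalent.

\subsection{Related Work}

\textbf{Learning from a mixture of groups.} The model, the fixed-point equations and the formula in Theorem~\ref{thm:main} are due to \citet{sbsd}. \citet{collapse} apply the same free probability method to mixtures of real and synthetic data. We know of no earlier proof of the two-group theorem by another method.

\textbf{Deterministic equivalents.} For a single group, the risk with random projections was computed by \citet{bach}; see also \citet{lejeune} and \citet{patil} on sketched ridge regression. These works build on existing resolvent equivalents or on asymptotic freeness. Equivalents for one resolvent of a mixture can be proved by leave-one-out, concentration of measure and an analysis of the fixed-point map \citep{louart}. Passing from one resolvent to two by differentiation is a standard idea \citep{dobriban}, which we also use. A proof of Theorem~\ref{thm:main} assembled from these tools would need an equivalent for the data and another for the projection, control of the random scalars that couple them, and derivatives of the result. Lemma~\ref{lm:replace} and one Taylor expansion take the place of these steps.

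\textbf{Replacement arguments.} Exchanging summands one at a time is the method of \citet{lindeberg}, applied to random matrices by \citet{chatterjee}. Following a resolvent as rank-one terms are added goes back to \citet{mp}, and continuous-time relatives of that idea yield local laws \citep{vsw,ma}. The closest precedent for Lemma~\ref{lm:replace} is \citet{cheng}. For one group and no projection, they interpolate sample by sample between population and empirical resolvents, and recover the risk by finite differences. Their dimension-free bounds are sharper than ours and take much more work. Our block matrix is a small instance of the linearization trick \citep{mingo}, and the uniqueness argument in Appendix~\ref{app:fixed} is that of \citet{yates}. What we add is the reduction of the entire problem to one sum of independent rank-one terms, together with the use of approximate multipliers in the replacement.

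\section{Preliminaries}

\subsection{Data Distributions}

There are $n=n_1+n_2$ samples in $\R^d\times\R$, of which $n_j$ come from group $j\in\{1,2\}$. We write $j'=3-j$ for the other group. Given the ground-truth weights, the samples are independent, and the laws for group $j$ are:
\begin{align*}
&\textbf{(Features)} && x\sim\mathcal N(0,\Sigma_j),\\
&\textbf{(Labels)} && y\mid x\sim\mathcal N(x^\top w_j^*,\sigma_j^2),\\
&\textbf{(Ground-truth weights)} && w_1^*\sim\mathcal N(0,\Theta/d),\quad w_2^*-w_1^*\sim\mathcal N(0,\Delta/d),\ \text{independently}.
\end{align*}
The four covariance matrices are positive semidefinite (PSD). Set $\Theta_1=\Theta$ and $\Theta_2=\Theta+\Delta$. We condition on the group memberships; Appendix~\ref{app:assumptions} averages over them.

\subsection{Models and Metrics}

\textbf{Learning.} Let $X\in\R^{n\times d}$ and $Y\in\R^n$ collect the samples. Let $S\in\R^{d\times m}$ have IID $\mathcal N(0,1/d)$ entries, independent of everything else. For $\lambda>0$, the model is $\widehat f(x)=x^\top\widehat w$, where $\widehat w=S\widehat\eta$ and $\widehat\eta$ minimizes $n^{-1}\|XS\eta-Y\|^2+\lambda\|\eta\|^2$. Thus
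\begin{equation}
\widehat w=S(S^\top X^\top XS+n\lambda I_m)^{-1}S^\top X^\top Y. \label{eq:ridge}
\end{equation}

\textbf{Risk.} The test risk on group $s$ is $R_s(\widehat f)=\|\widehat w-w_s^*\|_{\Sigma_s}^2$, where $\|w\|_A^2=w^\top Aw$.

\textbf{Notation.} We write $\ntr=d^{-1}\tr$, and $A\oplus B$ for a block-diagonal matrix. For matrices, $\|\cdot\|$ and $O(\cdot)$ refer to the operator norm. Implied constants never depend on the dimensions.

\section{Theoretical Analysis}

\textbf{Assumptions.} We use the two assumptions of \citet{sbsd}. The usual boundedness convention, which they leave implicit, is written out here and discussed in Appendix~\ref{app:assumptions}.

\begin{assumption}\label{ass:scaling}
The scalars $\lambda>0$, $\sigma_1$, $\sigma_2$ are fixed, the matrices $\Sigma_1,\Sigma_2,\Theta,\Delta$ are $O(1)$, and
\[
n\to\infty,\qquad n_j/n\to p_j,\qquad d/n\to\phi\in(0,\infty),\qquad m/d\to\gamma\in(0,\infty).
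\]
We put $\psi=\phi\gamma$ and $\omega=n^{-1/2}+|n_1/n-p_1|+|d/n-\phi|+|m/d-\gamma|$, so that $\omega\to0$.
\end{assumption}

\begin{assumption}\label{ass:commute}
The matrices $\Sigma_1,\Sigma_2,\Theta,\Delta$ commute.
\end{assumption}

\subsection{Main Result: Ridge Regression with Random Projections}

\textbf{One Model for Both Groups.} Fix the test group $s$. We first recall the quantities in the formula.

\begin{definition}\label{def:constants}
With $B=\Sigma_s$, let $e_1,e_2,\tau>0$ and $u_1,u_2,\rho\ge0$ solve
\begin{gather}
1/e_j=1+\psi\tau\,\ntr\Sigma_jK^{-1},\qquad 1/\tau=1+\ntr LK^{-1},\label{eq:first}\\
u_j=\psi e_j^2\,\ntr\Sigma_jK^{-1}(\gamma\tau^2D+\rho I)K^{-1},\qquad
\rho=\tau^2\,\ntr(\gamma\rho L^2+\lambda^2D)K^{-2},\label{eq:second}
\end{gather}
where $L=\sum_jp_je_j\Sigma_j$, $K=\gamma\tau L+\lambda I$ and $D=\sum_jp_ju_j\Sigma_j+B$. Define
\begin{align*}
h_j^{(1)}(A)&=p_j\gamma e_j\tau\,\ntr A\Sigma_jK^{-1},\\
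h_j^{(2)}(A,B)&=p_j\gamma\,\ntr A\Sigma_j\big(\gamma e_j\tau^2B+p_{j'}\gamma\tau^2(e_ju_{j'}-e_{j'}u_j)\Sigma_{j'}+(e_j\rho-\lambda u_j\tau)I\big)K^{-2},\\
h_j^{(3)}(A,B)&=p_j\,\ntr A\Sigma_j\big(\gamma e_j^2p_j\Sigma_j(p_{j'}\gamma\tau^2u_{j'}\Sigma_{j'}+\gamma\tau^2B+\rho I)
+u_j(p_{j'}\gamma e_{j'}\tau\Sigma_{j'}+\lambda I)^2\big)K^{-2},\\
h_j^{(4)}(A,B)&=\gamma p_jp_{j'}\,\ntr\Sigma_j\Sigma_{j'}A\big(\gamma\tau^2(e_je_{j'}B-p_je_j^2u_{j'}\Sigma_j-p_{j'}e_{j'}^2u_j\Sigma_{j'})\\
&\hspace{11em}-\lambda\tau(e_ju_{j'}+e_{j'}u_j)I+e_je_{j'}\rho I\big)K^{-2}.
\end{align*}
\end{definition}

Under Assumption~\ref{ass:commute}, the two factors $K^{-1}$ in \eqref{eq:second} merge, and this is Definition 3.1 of \citet{sbsd}. Lemma~\ref{lm:fixed} shows that the solution exists, is unique and stays bounded.

\begin{theorem}[\citealp{sbsd}]\label{thm:main}
Under Assumptions~\ref{ass:scaling} and~\ref{ass:commute}, $R_s(\widehat f)\simeq B_s+V_s$, where
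\begin{align*}
V_s&=\sum_{j=1}^2\sigma_j^2\phi\,h_j^{(2)}(I,\Sigma_s),\\
B_s&=\ntr\Theta_s\Sigma_s+h_1^{(3)}(\Theta_s,\Sigma_s)+h_2^{(3)}(\Theta_s,\Sigma_s)+2h_1^{(4)}(\Theta_s,\Sigma_s)\\
&\quad-2h_1^{(1)}(\Theta_s\Sigma_s)-2h_2^{(1)}(\Theta_s\Sigma_s)+h_{s'}^{(3)}(\Delta,\Sigma_s)\\
&\quad-2\cdot\mathbf 1_{\{s=2\}}\big(h_1^{(3)}(\Delta,\Sigma_2)+h_2^{(4)}(\Delta,\Sigma_2)-h_1^{(1)}(\Delta\Sigma_2)\big).
\end{align*}
\end{theorem}

We prove the theorem in the quantitative form
\begin{equation}
\E\,\big|R_s(\widehat f)-B_s-V_s\big|=O(\sqrt\omega), \label{eq:rate}
\end{equation}
so $\simeq$ holds both in expectation and in probability. Taking $\sigma_1=\sigma_2=0$, or $\Theta=\Delta=0$, identifies $B_s$ and $V_s$ separately as the asymptotic bias and variance.

The formula is shorter before one averages over the ground-truth weights. We prove the following version in Appendix~\ref{app:prop}, and take its average in Appendix~\ref{app:thm} to obtain \eqref{eq:rate}.

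\begin{proposition}\label{prop:main}
Let Assumption~\ref{ass:scaling} hold and let $w_1^*,w_2^*$ be deterministic. Put $\bar w=\gamma\tau K^{-1}\sum_jp_je_j\Sigma_jw_j^*$ and
\begin{equation}
\bar R_s=\|\bar w-w_s^*\|_{\Sigma_s}^2+\sum_{j=1}^2p_ju_j\big(\sigma_j^2+\|\bar w-w_j^*\|_{\Sigma_j}^2\big)+\frac{\rho}{\gamma\tau^2}\|\bar w\|^2. \label{eq:compact}
\end{equation}
Then $\E\,|R_s(\widehat f)-\bar R_s|=O(\sqrt\omega)\sum_j(\|w_j^*\|^2+\sigma_j^2)$, uniformly in the $w_j^*$ and $\sigma_j$.
\end{proposition}

The vector $\bar w$ is the population ridge estimator with group weights $p_je_j$ and penalty $\lambda/(\gamma\tau)$. Formula \eqref{eq:compact} is its risk, plus one nonnegative term for each group and one for the projection.

\textbf{One Model per Group.} The proof allows $n_{s'}=0$ and $p_s=1$. In that case it gives the risk of a model trained on group $s$ alone, which is Theorem 3.2 of \citet{sbsd}.

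\section{Conclusion}

The risk formula behind the theory of bias amplification follows from one replacement lemma and a first-order Taylor expansion. The proof also explains the six scalars: $e_j$ and $\tau$ are the effective weights of a sample and of a projection column, and $u_j$ and $-\rho/\lambda$ are their rates of change when the test risk is added to the objective. Commutativity is needed only to rewrite \eqref{eq:compact} in terms of the $h_j^{(k)}$. Like the original theorem, our statement concerns a fixed $\lambda>0$. Our constants deteriorate as $\lambda\to0^+$, and we do not expect the rate $\sqrt\omega$ to be sharp.

\appendix

\section{Warm-Up: Replacing Rank-One Terms One at a Time}\label{app:replace}

We use two standard Gaussian facts. For $z\sim\mathcal N(0,C)$ and any real square matrix $A$,
\begin{equation}
\E\,z^\top Az=\tr CA,\qquad \operatorname{Var}(z^\top Az)\le2\|C\|^2\|A\|_F^2. \label{eq:quad}
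\end{equation}
For a $k\times l$ matrix $Z$ with IID $\mathcal N(0,1)$ entries and $r\ge0$ \citep[Theorem II.13]{ds},
\begin{equation}
\mathbb P\big(\|Z\|>\sqrt k+\sqrt l+r\big)\le e^{-r^2/2}. \label{eq:norm}
\end{equation}
Let $J$ be a real $q\times q$ matrix that is orthogonal and skew-symmetric. For PSD $W$, put
\[
Q(W)=(J+W)^{-1}.
\]
This matrix is not symmetric, but it has the two properties of a ridge resolvent that we need.

\begin{lemma}\label{lm:apriori}
The inverse exists, $\|Q(W)\|\le2+\|W\|$, and $v^\top Q(W)v\ge0$ for all $v\in\R^q$.
\end{lemma}

\begin{proof}
If $v=(J+W)x$, then $v^\top x=x^\top Wx\ge0$, and $\|Wx\|^2\le\|W\|\,x^\top Wx\le\|W\|\|v\|\|x\|$. Hence
\[
\|x\|=\|Jx\|\le\|v\|+\|Wx\|\le\|v\|+\tfrac12\|W\|\|v\|+\tfrac12\|x\|.
\]
So $\|x\|\le(2+\|W\|)\|v\|$, which also shows that $J+W$ is injective.
\end{proof}

For PSD matrices $W,W'$ of bounded norm, two uses of the resolvent identity now give
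\begin{equation}
Q(W')=Q(W)-Q(W)(W'-W)Q(W)+O(\|W'-W\|^2). \label{eq:taylor}
\end{equation}

\begin{lemma}[Replacement]\label{lm:replace}
Let $c\ge1$ and $N,q\le cn$. For $i\le N$, let $z_i\sim\mathcal N(0,C_i)$ be independent vectors in $\R^q$ with $\|C_i\|\le c/n$, and let $a_i\in[0,c]$ be deterministic. Let $H$ be a deterministic PSD matrix with $\|H\|\le c$. Put
\[
W=\sum_iz_iz_i^\top,\qquad \bar Q=Q\Big(H+\sum_ia_iC_i\Big),\qquad
\delta=\max_i\Big|a_i-\frac1{1+\tr C_i\bar Q}\Big|.
\]
Then for every unit vector $v$, with an implied constant that depends only on $c$,
\[
\E\Big[\mathbf 1_{\{\|W\|\le c\}}\big(v^\top Q(H+W)v-v^\top\bar Qv\big)^2\Big]=O(\delta^2+1/n).
\]
\end{lemma}

\begin{proof}
For $0\le k\le N$, let $\chi_k$ be the indicator of $\|\sum_{i\le k}z_iz_i^\top\|\le c$, and define
\[
Q_k=Q\Big(H+\sum_{i\le k}z_iz_i^\top+\sum_{i>k}a_iC_i\Big),\qquad
\xi_k(v)=v^\top(Q_k-\bar Q)v,\qquad
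\varepsilon_k=\sup_{\|v\|=1}\E\,\chi_k\,\xi_k(v)^2.
\]
Then $\varepsilon_0=0$, and we must bound $\varepsilon_N$.

Fix $k\ge1$ and a unit vector $v$. Condition on $z_1,\dots,z_{k-1}$ and suppose that $\chi_{k-1}=1$. Write $z,C,a$ for $z_k,C_k,a_k$, and $\E_z$ for the expectation over $z$. Let $G$ be defined like $Q_k$ but with the $k$th summand omitted. It does not depend on $z$, and $\|G\|=O(1)$ by Lemma~\ref{lm:apriori}. The Sherman--Morrison formula and \eqref{eq:taylor} give
\[
Q_k=G-\widehat a\,Gzz^\top G,\qquad Q_{k-1}=G-a\,GCG+O(n^{-2}),\qquad
\widehat a:=\frac1{1+z^\top Gz}\in(0,1].
\]
Put $g=z^\top(Gvv^\top G)z$. Then $\E_zg^2=O(n^{-2})$ by \eqref{eq:quad}, and
\begin{equation}
\xi_k-\xi_{k-1}=a\,\E_zg-\widehat a\,g+O(n^{-2}). \label{eq:increment}
\end{equation}

Next we compare $a$ with $\widehat a$. Both $z^\top Gz$ and $\tr C\bar Q$ are nonnegative by Lemma~\ref{lm:apriori}, and $x\mapsto1/(1+x)$ is $1$-Lipschitz on $[0,\infty)$. With $\zeta=\tr C(Q_{k-1}-\bar Q)$, it follows that
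\[
|a-\widehat a|\le\delta+|z^\top Gz-\tr CG|+|\tr C(G-Q_{k-1})|+|\zeta|.
\]
The second term has second moment $O(1/n)$ by \eqref{eq:quad}. The third term is $O(1/n)$, because $\tr C\le c^2$. Hence \eqref{eq:increment} and Cauchy--Schwarz, applied to $\E_z[(a-\widehat a)g]$, yield
\[
\big(\E_z(\xi_k-\xi_{k-1})\big)^2=O(n^{-2})\,(\delta^2+1/n+\zeta^2),\qquad
\E_z(\xi_k-\xi_{k-1})^2=O(n^{-2}).
\]
Expanding the square and using $2xy\le x^2/n+ny^2$ on the cross term, we get
\begin{equation}
\E_z\,\xi_k^2\le(1+1/n)\,\xi_{k-1}^2+O(1/n)\,(\delta^2+1/n+\zeta^2). \label{eq:onestep}
\end{equation}

Finally, diagonalize $C=\sum_l\mu_lv_lv_l^\top$ with unit vectors $v_l$. Then $\zeta=\sum_l\mu_l\,\xi_{k-1}(v_l)$, so $\E\,\chi_{k-1}\zeta^2\le(\tr C)^2\varepsilon_{k-1}$. Multiply \eqref{eq:onestep} by $\chi_{k-1}$, take expectations, and use $\chi_k\le\chi_{k-1}$. For some $c'$ depending only on $c$, this gives
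\[
\varepsilon_k\le(1+c'/n)\,\varepsilon_{k-1}+(c'/n)(\delta^2+1/n).
\]
After $N\le cn$ steps, $\varepsilon_N\le e^{cc'}(\delta^2+1/n)$.
\end{proof}

\section{Technical Assumptions}\label{app:assumptions}

The remarks in this appendix are not used in the proofs.

\textbf{Random group sizes.} Our bounds are uniform in $0\le n_1\le n$. If memberships are drawn independently with probabilities $p_1,p_2$, then $\E|n_1/n-p_1|\le n^{-1/2}$. By Jensen's inequality, \eqref{eq:rate} then holds unconditionally, with the term $|n_1/n-p_1|$ removed from $\omega$.

\textbf{Boundedness.} We need no lower bound on eigenvalues and no limiting spectral distributions. For convergence of the expected risk, Proposition~\ref{prop:main} shows that the bounds on $\Theta$ and $\Delta$ can be weakened to $\ntr\Theta_2=O(1)$.

Some upper bound on the $\Sigma_j$ is necessary. Take $d=m=n-2$, $\Theta=\Delta=0$, $\sigma_j=1$ and $\Sigma_j=\beta I$. The expected risk is at most that of ordinary least squares, which is $d/(n-d-1)=d$ for every $\beta$. On the other hand, \eqref{eq:first} gives $e_1=e_2=\tau\le(\lambda/\beta)^{1/3}$, and \eqref{eq:second} gives $u_1=u_2\ge(1-\tau)^2(1+u_1)$. So $V_s=u_1$ (see Appendix~\ref{app:variance}) does not depend on $d$ and tends to infinity with $\beta$. The formula therefore fails if $\beta$ grows fast enough with $d$.

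\section{Proof of Proposition~\ref{prop:main}}\label{app:prop}

Both $R_s(\widehat f)$ and $\bar R_s$ are homogeneous of degree two in $(w_1^*,w_2^*,\sigma_1,\sigma_2)$, so we may assume that $\sum_j(\|w_j^*\|^2+\sigma_j^2)=1$. We work in $\R^{d+1}\oplus\R^{d+1}$, let $v$ be the last standard basis vector, and put
\[
J=\begin{pmatrix}0&I\\-I&0\end{pmatrix},\qquad \Phi(W)=v^\top Q(W)v.
\]

\subsection{Step 1: Inverting a Block Matrix}

Consider PSD matrices of size $d+1$ of the form $M=\left(\begin{smallmatrix}M_0&b\\b^\top&*\end{smallmatrix}\right)$ and $P=P_0\oplus0$, where $M_0$ and $P_0$ are $d\times d$. Put
\[
F_0=(I+P_0M_0)^{-1},\qquad w=F_0P_0b,\qquad
F=(I+PM)^{-1}=\begin{pmatrix}F_0&-w\\0&1\end{pmatrix}.
\]
Since $MF=F^\top M$ and $FP=PF^\top$, direct multiplication shows that
\begin{equation}
Q:=Q(M\oplus P)=\begin{pmatrix}M&I\\-I&P\end{pmatrix}^{-1}=\begin{pmatrix}FP&-F\\F^\top&MF\end{pmatrix}. \label{eq:block}
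\end{equation}
We read off two facts.
\begin{itemize}
\item[(a)] The first diagonal block is $F_0P_0\oplus0$. The leading $d\times d$ part of the second is $M_0F_0$.
\item[(b)] With $\widetilde w=(w,-1)$, we have $Qv=(\widetilde w,-M\widetilde w)$ and $Q^\top v=(-\widetilde w,-M\widetilde w)$. So for any $M'$ and any $P'=P_0'\oplus0$,
\[
-v^\top Q\,(M'\oplus P')\,Qv=\widetilde w^\top M'\widetilde w-(b-M_0w)^\top P_0'\,(b-M_0w).
\]
By \eqref{eq:taylor}, this is the derivative of $\Phi$ at $M\oplus P$ in the direction $M'\oplus P'$.
\end{itemize}
Let $\Gamma_j$ be the covariance of a sample $(x,y)$ from group $j$, and let $\Gamma$ be the covariance of $(x,x^\top w_s^*)$ for $x\sim\mathcal N(0,\Sigma_s)$. These matrices are $O(1)$, and for every $w\in\R^d$,
\begin{equation}
\widetilde w^\top\Gamma_j\widetilde w=\sigma_j^2+\|w-w_j^*\|_{\Sigma_j}^2,\qquad
\widetilde w^\top\Gamma\widetilde w=\|w-w_s^*\|_{\Sigma_s}^2. \label{eq:gamma}
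\end{equation}

\subsection{Step 2: Writing Both Risks as Slopes}

\textbf{The random side.} Let $S_1,\dots,S_m$ be the columns of $S$. Define $n+m$ independent centered Gaussian vectors by
\[
z_i=n^{-1/2}(x_i,y_i;\,0,0)\quad(i\le n),\qquad z_{n+l}=\lambda^{-1/2}(0,0;\,S_l,0)\quad(l\le m).
\]
The covariance $C_i$ is $n^{-1}\Gamma_j\oplus0$ for a sample of group $j$, and $0\oplus(\lambda d)^{-1}(I_d\oplus0)$ for a column. The sum $W=\sum_iz_iz_i^\top$ has the form of Step 1, with $M_0=X^\top X/n$, $b=X^\top Y/n$ and $P_0=SS^\top/\lambda$. Its vector $w$ is the estimator \eqref{eq:ridge}:
\[
w=(\lambda I+SS^\top M_0)^{-1}SS^\top b=S(\lambda I+S^\top M_0S)^{-1}S^\top b=\widehat w.
\]
Let $\mathcal E$ be the event $\|W\|\le c$, for a large constant $c$, and let $H_t=t\Gamma\oplus0$ for $0\le t\le1$. By \eqref{eq:taylor}, (b) and \eqref{eq:gamma},
\begin{equation}
\Phi(H_t+W)=\Phi(W)+t\,R_s(\widehat f)+O(t^2)\qquad\text{on }\mathcal E. \label{eq:slope-random}
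\end{equation}

\textbf{The deterministic side.} Put
\[
e_j(t)=e_j+tu_j,\qquad \tau(t)=\tau-t\rho/\lambda.
\]
By Lemma~\ref{lm:fixed}, there is a constant $t_0\in(0,1]$ such that these lie between two positive constants for $0\le t\le t_0$. For such $t$, define the PSD matrix
\[
\overline W_t=\Big(t\Gamma+\sum_jp_je_j(t)\Gamma_j\Big)\oplus\frac{\gamma\tau(t)}{\lambda}(I_d\oplus0).
\]
It is affine in $t$ and has the form of Step 1, with
\begin{equation}
M_0=L_t:=L+tD,\qquad P_0=\frac{\gamma\tau(t)}\lambda I,\qquad F_0=\lambda K_t^{-1},\qquad K_t:=\gamma\tau(t)L_t+\lambda I. \label{eq:det-blocks}
\end{equation}
At $t=0$ we have $b=\sum_jp_je_j\Sigma_jw_j^*$, so $w=\bar w$ and $b-M_0w=\lambda\bar w/(\gamma\tau)$. The direction of the path is given by $M'=\Gamma+\sum_jp_ju_j\Gamma_j$ and $P_0'=-(\gamma\rho/\lambda^2)I$. By \eqref{eq:gamma}, the derivative in (b) is then exactly \eqref{eq:compact}. Thus
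\begin{equation}
\Phi(\overline W_t)=\Phi(\overline W_0)+t\,\bar R_s+O(t^2). \label{eq:slope-det}
\end{equation}

\subsection{Step 3: Comparing the Slopes}

Apply Lemma~\ref{lm:replace} with $H=H_t$, taking $a_i=e_j(t)$ for the samples of group $j$ and $a_i=\tau(t)$ for the columns. Its hypotheses hold once $c$ is large enough. We have $H_t+\sum_ia_iC_i=\overline W_t+O(\omega)$, so $\bar Q=Q(\overline W_t)+O(\omega)$. By (a) and \eqref{eq:det-blocks}, $\tr C_i\bar Q$ is therefore within $O(\omega)$ of
\[
\alpha_j(t):=\psi\tau(t)\,\ntr\Sigma_jK_t^{-1}\quad\text{(sample of group $j$)},\qquad
\alpha_0(t):=\ntr L_tK_t^{-1}\quad\text{(column)}.
\]
We claim that
\begin{equation}
1/e_j(t)=1+\alpha_j(t)+O(t^2),\qquad 1/\tau(t)=1+\alpha_0(t)+O(t^2). \label{eq:approx}
\end{equation}
All second derivatives are bounded on $[0,t_0]$, since $K_t\succeq\lambda I$. The values at $t=0$ agree by \eqref{eq:first}. The derivative of $K_t$ at $0$ is $\dot K=\gamma\tau D-(\gamma\rho/\lambda)L$, and $L$ commutes with $K$. So by \eqref{eq:second},
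\begin{align*}
\alpha_j'(0)&=-\psi\,\ntr\Sigma_jK^{-1}\big(\tfrac\rho\lambda K+\tau\dot K\big)K^{-1}
=-\psi\,\ntr\Sigma_jK^{-1}(\gamma\tau^2D+\rho I)K^{-1}=-\frac{u_j}{e_j^2},\\
\alpha_0'(0)&=\ntr(DK-\dot KL)K^{-2}=\frac1\lambda\,\ntr(\lambda^2D+\gamma\rho L^2)K^{-2}=\frac{\rho}{\lambda\tau^2}.
\end{align*}
These are the derivatives of $1/e_j(t)$ and $1/\tau(t)$ at $0$, which proves \eqref{eq:approx}.

Hence $\delta=O(t^2+\omega)$. Since $n^{-1/2}\le\omega$, Lemma~\ref{lm:replace} gives
\[
\E\,\mathbf 1_{\mathcal E}\big|\Phi(H_t+W)-\Phi(\overline W_t)\big|=O(t^2+\omega),\qquad 0\le t\le t_0.
\]
Use this bound at $0$ and at $t=\min(\sqrt\omega,t_0)$. Subtracting \eqref{eq:slope-det} from \eqref{eq:slope-random} and dividing by $t$, we obtain
\[
\E\,\mathbf 1_{\mathcal E}\big|R_s(\widehat f)-\bar R_s\big|=O(t+\omega/t)=O(\sqrt\omega).
\]

It remains to remove $\mathbf 1_{\mathcal E}$. The samples of group $j$ can be written as the rows of $Z_j\Gamma_j^{1/2}$, with $Z_j$ standard Gaussian. Applying \eqref{eq:norm} to $Z_1$, $Z_2$ and $\sqrt d\,S$ shows that $\mathbb P(\mathcal E^c)\le3e^{-n/2}$ for large $c$, and that $\E\|W\|^4=O(1)$. By (b) and Lemma~\ref{lm:apriori}, $\|\widehat w\|\le\|Q(W)v\|\le2+\|W\|$, so $\E R_s(\widehat f)^2=O(1)$. Also $\bar R_s=O(1)$. By Cauchy--Schwarz, $\mathcal E^c$ contributes $O(e^{-n/4})$. \qed

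\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}

Apply Proposition~\ref{prop:main} conditionally on the weights. Since $\E\|w_j^*\|^2=\ntr\Theta_j=O(1)$, we get $\E|R_s(\widehat f)-\bar R_s|=O(\sqrt\omega)$. Now $\bar R_s$ is the constant $\sum_jp_ju_j\sigma_j^2$ plus a quadratic form, with bounded matrix, in the Gaussian vector $(w_1^*,w_2^*)$. That vector has covariance $O(1/d)$, so $\operatorname{Var}\bar R_s=O(1/d)$ by \eqref{eq:quad}. To prove \eqref{eq:rate}, it remains to check that the constant is $V_s$ and that the quadratic form has mean $B_s$. From here on all matrices commute, by Assumption~\ref{ass:commute}.

\subsection{Variance Term}\label{app:variance}

The matrix in parentheses in $h_j^{(2)}$ equals $e_j(\gamma\tau^2D+\rho I)-u_j\tau K$. By \eqref{eq:second} and \eqref{eq:first},
\[
\phi\,h_j^{(2)}(I,\Sigma_s)=p_j\Big(\frac{u_j}{e_j}-u_j\Big(\frac1{e_j}-1\Big)\Big)=p_ju_j.
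\]
Therefore $V_s=\sum_jp_ju_j\sigma_j^2$.

\subsection{Bias Term}

Put $T_j=\gamma\tau p_je_j\Sigma_jK^{-1}$, $U_j=p_ju_j\Sigma_j$ and $U_0=\Sigma_s+\frac{\rho}{\gamma\tau^2}I$. Then $\bar w=T_1w_1^*+T_2w_2^*$, and the quadratic form in \eqref{eq:compact} expands to
\[
\|w_s^*\|_{\Sigma_s}^2-2\sum_j(w_s^*)^\top\Sigma_sT_jw_j^*+\sum_j(w_j^*)^\top\Omega_jw_j^*+2(w_1^*)^\top\Omega\,w_2^*,
\]
where
\[
\Omega_j=T_j^2(U_0+U_{j'})+(I-T_j)^2U_j,\qquad \Omega=T_1T_2U_0-\sum_j(I-T_j)T_{j'}U_j.
\]
Substituting $I-T_j=(\gamma\tau p_{j'}e_{j'}\Sigma_{j'}+\lambda I)K^{-1}$ gives
\begin{align*}
\Omega_jK^2&=\gamma p_j^2e_j^2\Sigma_j^2\big(\gamma\tau^2\Sigma_s+\rho I+\gamma\tau^2p_{j'}u_{j'}\Sigma_{j'}\big)+p_ju_j\Sigma_j(\gamma\tau p_{j'}e_{j'}\Sigma_{j'}+\lambda I)^2,\\
\Omega K^2&=\gamma p_1p_2\Sigma_1\Sigma_2\Big(e_1e_2(\gamma\tau^2\Sigma_s+\rho I)-\sum_j\tau e_{j'}u_j(\gamma\tau p_{j'}e_{j'}\Sigma_{j'}+\lambda I)\Big).
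\end{align*}
These are the matrices in Definition~\ref{def:constants}:
\[
\ntr AT_j=h_j^{(1)}(A),\qquad \ntr A\Omega_j=h_j^{(3)}(A,\Sigma_s),\qquad \ntr A\Omega=h_1^{(4)}(A,\Sigma_s)=h_2^{(4)}(A,\Sigma_s).
\]
Since $\E\,w_j^*(w_j^*)^\top=\Theta_j/d$ and $\E\,w_1^*(w_2^*)^\top=\Theta/d$, the mean of the quadratic form is
\[
\ntr\Theta_s\Sigma_s-2h_1^{(1)}(\Theta\Sigma_s)-2h_2^{(1)}(\Theta_s\Sigma_s)+h_1^{(3)}(\Theta,\Sigma_s)+h_2^{(3)}(\Theta_2,\Sigma_s)+2h_1^{(4)}(\Theta,\Sigma_s).
\]
Each $h_j^{(k)}$ is linear in its first argument. Writing $\Theta_2=\Theta_1+\Delta$ when $s=1$, and $\Theta=\Theta_2-\Delta$ when $s=2$, turns this expression into $B_s$. \qed

\section{Solving the Fixed-Point Equations}\label{app:fixed}

This appendix is deterministic, independent of the others, and does not use Assumption~\ref{ass:commute}. Inequalities between vectors are entrywise.

\begin{lemma}\label{lm:fixed}
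System \eqref{eq:first} has a unique positive solution, which lies in $[c_0,1]^3$ for a constant $c_0>0$. System \eqref{eq:second} then has a unique solution. It is nonnegative and $O(1)$, and it is positive if $\Sigma_1,\Sigma_2$ are positive definite.
\end{lemma}

\begin{proof}
The right-hand sides of \eqref{eq:first} are at least $1$, so every positive solution lies in $[0,1]^3$. On this cube they are continuous and at most $1/c_0:=1+(1+\psi)\max_j\|\Sigma_j\|/\lambda$. Their reciprocals thus map the cube into $[c_0,1]^3$, and Brouwer's theorem gives a solution there.

For uniqueness, put $\kappa=\lambda/(\gamma\tau)$ and $x=(e_1,e_2,\kappa)$. Then \eqref{eq:first} reads $x=f(x)$, where
\[
f_j(x)=\frac1{1+\phi\,\ntr\Sigma_j(L+\kappa I)^{-1}}\quad(j=1,2),\qquad
f_3(x)=\frac{\lambda+\ntr\kappa L(L+\kappa I)^{-1}}{\gamma}.
\]
The map $f$ is nondecreasing, and $f(rx)<rf(x)$ for $r>1$. If $x,x'$ are positive solutions and $r=\max_ix_i/x_i'>1$, then $x=f(x)\le f(rx')<rx'$, contradicting the choice of $r$. So $x\le x'$, and by symmetry $x=x'$.

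System \eqref{eq:second} has the form $y=\Lambda y+y^0$ for $y=(u_1,u_2,\rho)$, where $y^0=O(1)$ collects the terms containing $B$. Each entry of $\Lambda$ and $y^0$ is a nonnegative multiple of the trace of a product of two PSD matrices, and hence is nonnegative. To evaluate $\Lambda$ at $y^*=(e_1,e_2,\lambda\tau)$, replace $D$ by $L$ and $\rho$ by $\lambda\tau$ in \eqref{eq:second}. The two matrices in parentheses become $\tau K$ and $\lambda LK$, so \eqref{eq:first} gives
\[
\Lambda y^*=\big((1-e_1)e_1,\ (1-e_2)e_2,\ (1-\tau)\lambda\tau\big)\le(1-c_0)\,y^*.
\]
Thus $\Lambda$ contracts the norm $\max_i|y_i|/y_i^*$ by the factor $1-c_0$. The unique solution is $y=\sum_{k\ge0}\Lambda^ky^0$, which is $O(1)$ and at least $y^0$. Finally, $y^0>0$ when $\Sigma_1,\Sigma_2$ are positive definite.
\end{proof}

\end{document}
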